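# Covariate-assisted Sparse Tensor Completion: Optimal Reveal Probability, Minimax Rates and Weak Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the completion of an $n\times n\times n$ tensor of rank $R$ with $d$-sparse components, given a noisy covariate matrix that shares its components along one mode. Ibriga and Sun gave a local guarantee for this model with a reveal probability of order $R^2d^{-3/2}$. We show that $Rd^{-2}\log^2 n$ suffices, from an initialization whose accuracy need not depend on $R$. This is optimal up to logarithms, however strong the covariates are. With strong covariates and sufficient tensor signal, a polynomial-time algorithm needs no warm start at reveal probability $R^2d^{-2}\log^2 n$. Covariates still help when they are too weak to estimate the shared components, and we give a trade-off between covariate and tensor signal with matching low-degree lower bounds. We also determine the minimax rate for the shared components up to a logarithm. For $R\ge2$ it contains a term that no covariate strength removes.

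## 1 Introduction

Tensor completion seeks a low-rank array from a small set of noisy entries. In applications such as click prediction, few entries are revealed and the latent components are sparse, but a covariate matrix is often available along one mode. Ibriga and Sun (2023) model this by a sparse CP tensor and a matrix with common first-mode components. Their main theorem (Theorem 2) assumes an initialization with error $O(1/R)$. For comparable tensor and matrix weights, it requires a reveal probability $p\gtrsim R^2d^{-3/2}\log^2d$.

We improve this theorem in three ways.

1. **Reveal probability.** Local recovery holds for $p\gtrsim Rd^{-2}\log^2n$, with arbitrary noise and no condition number in the bound on $p$ (Theorem 1). Every method needs $p\gtrsim Rd^{-2}/\log(2R)$ (Theorem 4).
2. **Shared components.** Let $\Lambda$ and $S$ be the signal-to-noise ratios of the revealed tensor and of the matrix. Up to a logarithm, the minimax error is $\sqrt{d/(\Lambda^2+S^2)}+\sqrt{R-1}/\Lambda$ (Theorems 2 and 4). The second term corrects the earlier bound.
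3. **Initialization.** The covariates provably replace the warm start (Theorem 3). For example, take a non-sparse tensor of fixed rank, noise comparable to its entries, and $n_v$ covariates. Then about $n^2/S^2$ entries suffice for $\sqrt{nn_v}\ll S^2\le n$, and low-degree polynomials cannot do better (Theorem 5). For $S^2\ll\sqrt{nn_v}$ they need $n^{3/2}$ entries, as they do without covariates.

### 1.1 Related work and paper organization

**Tensor completion with side information:** Yu and Xi (2022) contract the tensor against known weight vectors, one for each mode, and obtain consistency from $n^{1+\varepsilon}$ entries. The closest result to ours is that of Li and Ng (2026), who use an estimated subspace along one mode. In the balanced case they need $\tilde O(nR^8)$ entries and a subspace error $O(R^{-1/2})$, and the subspace error remains in their final bound. For the CP model with $d=n$, we need $\tilde O(nR^2)$ entries and have no such error term. We also allow sparsity, and covariates whose correlation with the truth tends to zero. Li and Ng cover Tucker tensors and very unequal dimensions, which we do not. Tabanelli et al. (2025) study a fully observed rank-one matrix–tensor model and recover the matrix first. We take the contraction idea from these works.

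**Tensor completion with theoretical guarantees:** Without covariates, the standard polynomial-time guarantees need about $n^{3/2}$ entries (Jain and Oh, 2014; Barak and Moitra, 2016; Xia, Yuan and Zhang, 2021). Our algorithm combines several known devices. These are truncated power updates (Sun et al., 2017), contraction against dual vectors (Singh and Solomonik, 2022; Han and Zhang, 2023), medians of means (Nemirovsky and Yudin, 1983), and coordinate screening (Johnstone and Lu, 2009). We control random contractions by two unfoldings as in Ma, Shi and Steurer (2016), and use a tangent-space bound in the style of Candès and Recht (2009). The low-degree calculation follows the method of Kunisky, Wein and Bandeira (2019). Choo and d'Orsi (2021) treat sparse tensor PCA by that method.

**Paper organization:** Section 2 fixes notation, Section 3 gives the model and algorithms, and Section 4 states the results. All proofs are in the supplementary material.

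## 2 Notation and Preliminaries

For a tensor $\mathcal X$, write $\mathcal X(x,y,z)=\sum\mathcal X_{ijl}x_iy_jz_l$. An argument $I$ leaves that mode free, and $\mathcal X_{(j)}$ is the mode-$j$ unfolding. We write $\circ$ for the entrywise product, $s_j(\cdot)$ for the $j$th singular value, and $\|\cdot\|$ for the Euclidean or spectral norm.

The map $\mathrm{Truncate}(x,d)$ keeps the $d$ entries of largest magnitude, and $\|x\|_{(d)}$ is the norm of the result. The sparse spectral norm $\|\mathcal X\|_{\langle d\rangle}$ is the supremum of $\mathcal X(x,y,z)$ over $d$-sparse unit vectors. If $X$ has linearly independent columns $x_r$, their *duals* $x_r^\sharp$ are the columns of $X^\sharp=X(X^\top X)^{-1}$.

Put $L=\log n$. "With high probability" (w.h.p.) means with probability at least $1-Cn^{-5}$. Constants $C,C_0,C_1,\dots$ depend only on the parameter $\mu$ below in Theorem 1, and on $(\mu,\kappa)$ in Theorems 2 and 3. They are absolute in Theorems 4 and 5. In each theorem, $C_0$ is sufficiently large and is chosen last. We fix $\delta=10^{-3}$.

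## 3 Methodology

### 3.1 Model

We observe the entries of $\mathcal T=\mathcal T^*+\mathcal E_T\in\mathbb R^{n\times n\times n}$ on a set $\Omega$, and all of $M=M^*+\mathcal E_M\in\mathbb R^{n\times n_v}$. Here

$$
\mathcal T^*=\sum_{r=1}^R\lambda_r\,a_r\otimes b_r\otimes c_r,\qquad M^*=\sum_{r=1}^R\sigma_r\,a_rv_r^\top .
$$

The components are unit vectors and form the columns of $\mathbf A,\mathbf B,\mathbf C,\mathbf V$. A *mask of rate $q$* contains each index independently with probability $q$, and $P_{\Omega'}$ sets the entries outside a mask $\Omega'$ to zero. The set $\Omega$ is a mask of rate $p$, and $\Omega,\mathcal E_T,\mathcal E_M$ are independent.

The algorithms are given $p$, $R$ and the parameters $d,d_v,\mu,\kappa,\lambda,\sigma,\tau_T,\tau_M$ of Section 4. Put

$$
\Lambda=\sqrt p\,\lambda/\tau_T,\qquad S=\sigma/\tau_M,\qquad k=\min(n,d^2),\qquad k_v=\min(n_v,d_v^2).
$$

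### 3.2 Algorithm

From $\Omega$ we can generate independent masks whose rates sum to at most $p$. To do so, thin $\Omega$ to the rate of their union. Then give each remaining index a membership pattern drawn conditionally on being nonempty. The masks may overlap.

A *batch of rate $q$* consists of $N=\lceil100L\rceil$ independent masks $\Omega_s$ of rate $q/N$. Given a reference tensor $\hat{\mathcal T}$, we estimate $\langle\mathcal T,\mathcal W\rangle$ by

$$
\mathrm{Est}(\mathcal W)=\langle\hat{\mathcal T},\mathcal W\rangle+\operatorname*{median}_{s\le N}\ \frac Nq\big\langle P_{\Omega_s}(\mathcal T-\hat{\mathcal T}),\mathcal W\big\rangle. \tag{1}
$$

The map $\mathrm{Clean}(x)$ returns a weight and a direction. With $x'=\mathrm{Truncate}(x,d)$, the weight is $\|x'\|$. The direction is obtained by clipping the entries of $x'/\|x'\|$ to $[-\mu/\sqrt d,\mu/\sqrt d]$ and normalizing again.

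A *round at level $\epsilon$* updates the estimates $(\hat\lambda_r,\hat a_r,\hat b_r,\hat c_r)$ as follows.

- Let $\tilde{\mathbf A}$ minimize $\sum_r\hat\lambda_r^2\|\tilde a_r-\hat a_r\|^2$ subject to $\|\tilde{\mathbf A}\|\le2$. This problem is convex, and a constant-factor solution suffices. The reference tensor is $\hat{\mathcal T}=\sum_r\hat\lambda_r\tilde a_r\otimes\hat b_r\otimes\hat c_r$.
- The *test vectors* $\bar a_r,\bar b_r,\bar c_r$ are the current estimates if $\epsilon>\delta/R$, and their duals otherwise.
- Set $(\hat\lambda_r,\hat a_r)=\mathrm{Clean}(x)$, where $x_i=\mathrm{Est}(e_i\otimes\bar b_r\otimes\bar c_r)$. Update the directions $\hat b_r,\hat c_r$ likewise. All updates are simultaneous.

The procedure $\mathrm{Halve}(\epsilon,K)$ runs $K$ rounds. Round $t$ is at level $2^{1-t}\epsilon$ and uses a new batch of rate $q_t=\frac p{20}(K^{-1}+2^{t-K-1})$. These rates sum to at most $p/10$.

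**Algorithm 1 (refinement).** The input is a set of initial estimates and an integer $K$. Put $\epsilon_0=\delta/\kappa$ and $K_0=\lceil8\log_2n\rceil$. If $K\le2K_0$, run $\mathrm{Halve}(\epsilon_0,K)$. Otherwise:

1. Run $\mathrm{Halve}(\epsilon_0,K_0)$.
2. Run $K$ rounds with dual test vectors, all on the same mask of rate $p/10$, taking $N=1$ in (1).
3. Run $\mathrm{Halve}(2^{K_0-K}\epsilon_0,K_0)$.

Return the final estimates and their reference tensor.

#### 3.2.1 Initialization Procedure

A Gaussian observation $X\sim N(m,\tau^2)$ yields $j$ independent *clones* with law $N(m,j\tau^2)$. They are $X+\sqrt j\,\tau(Z_i-\bar Z)$, with $Z_i$ independent standard normal. Let $M_1,\dots,M_5$ be clones of $M$, rescaled to unit noise variance. Cloning changes $S$ or $\Lambda$ by a constant factor, and we keep the same symbols. Cases (a) and (b) refer to Theorem 3. The constant $\theta$ is small, and $C_1,C_2$ are large.

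**Algorithm 2 (initialization).**

1. If $d^2<n$, keep the rows of $M_1$ that have an entry of magnitude above $C_1\sqrt L$ or a squared norm above $n_v+C_1L\sqrt{n_v}$. Otherwise keep all rows. Treat the columns likewise, screening if $d_v^2<n_v$ and using the norm threshold $n+C_1L\sqrt n$.
2. Let $\hat{\mathbf V}$ hold the top $R$ right singular vectors of the kept submatrix of $M_2$, padded with zeros. Put $H=M_3\hat{\mathbf V}/S$. In case (b), soft-threshold $H$ at $C_1\sqrt L/S$.
3. With a mask $\Omega'$ of rate $q=p/10$, form the $R\times n\times n$ tensor $\mathcal X_{sjl}=q^{-1}\sum_iH_{is}P_{\Omega'}(\mathcal T)_{ijl}$. In case (b), if $n>R^3L\min(d^2,pd^3)$, soft-threshold $\mathcal X$ at $t=C_1\tau_TL\sqrt{R/q}\,(1+(qd)^{-1/2})$.
4. Draw $\lceil(2R)^{C_2}L\rceil$ vectors $g\sim N(0,I_R)$. Accept $g$ if $X_g=\mathcal X(g,I,I)$ satisfies $s_2(X_g)+\lambda\le\theta s_1(X_g)$, and record its top singular pair. Choose a maximal family of recorded pairs whose left vectors have pairwise inner products at most $1/2$ in magnitude. Clean them to obtain $(\hat b_r,\hat c_r)$.
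5. Set $(\hat\lambda_r,\hat a_r)=\mathrm{Clean}(x)$, where $x_i=\mathrm{Est}(e_i\otimes\hat b_r\otimes\hat c_r)$ uses $\hat{\mathcal T}=0$ and a new batch of rate $p/10$.

#### 3.2.2 Refining the Shared Components

The matrix estimates the span of $\mathbf A$, and the tensor locates each $a_r$ within that span. For Gaussian tensor noise, split the revealed entries into two clones and run the preceding algorithms on the first.

**Algorithm 3 (shared components).** If $S\le\Lambda$, return $\check a_r=\hat a_r$. Otherwise:

1. On the second clone, with a new batch of rate $p/10$, form $\hat{\mathcal G}_{rst}=\mathrm{Est}(\hat a_r^\sharp\otimes\hat b_s^\sharp\otimes\hat c_t^\sharp)$.
2. Start from $\hat\alpha_r=\hat\beta_r=\hat\gamma_r=e_r\in\mathbb R^R$. Replace $\hat\alpha_r$ by the normalization of $\hat{\mathcal G}(I,\hat\beta_r^\sharp,\hat\gamma_r^\sharp)$, simultaneously for all $r$ and likewise in the other modes. Do this $\lceil\log_2d\rceil$ times.
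3. Let $\hat v_r$ be the normalization of $\mathrm{Truncate}(M_4^\top\hat a_r^\sharp,d_v)$, and put $Y=M_5[\hat v_1,\dots,\hat v_R]$. Return the normalization $\check a_r$ of $\mathrm{Truncate}\big(Y(\hat{\mathbf A}^{\sharp\top}Y)^{-1}\hat\alpha_r,\,d\big)$.

## 4 Theoretical Analysis

### 4.1 Recovery from a Warm Start

**Assumption 1** (Tensor structure). We have $R\le d\le n$ and $\lambda\le\lambda_r\le\kappa\lambda$. The vectors $a_r,b_r,c_r$ are $d$-sparse, with entries at most $\mu/\sqrt d$ in magnitude. Within each mode, distinct components have inner products at most $\zeta=\delta/(R\kappa)$ in magnitude.

Ibriga and Sun assume inner products $O(d^{-1/2})$ and $R=o(\sqrt d)$. For bounded $\kappa$, this implies our incoherence condition.

**Assumption 2** (Reveal probability). $p\ge C_0RL^2/d^2$.

Define the error vector $\eta$ by

$$
\eta_r=\max\big\{|\hat\lambda_r-\lambda_r|,\ \lambda_r\|\hat a_r-a_r\|,\ \lambda_r\|\hat b_r-b_r\|,\ \lambda_r\|\hat c_r-c_r\|\big\}.
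$$

Estimates are *$\epsilon$-accurate* if $\max_r\eta_r\le\epsilon\lambda$ and their directions are $d$-sparse unit vectors with entries at most $2\mu/\sqrt d$ in magnitude.

**Assumption 3** (Initialization error). The initial estimates are $\epsilon_0$-accurate. Given $\mathcal E_T$, they are independent of the masks used by Algorithm 1.

By Lemma 2 below, any estimates with relative error at most $\delta/(12\kappa^2)$ are $\epsilon_0$-accurate after cleaning. This radius does not depend on $R$.

Let $\tau_E^2$ be the largest mean square of $\mathcal E_T$ over all $d\times d\times d$ subtensors, and put

$$
\nu=\|\mathcal E_T\|_{\langle d\rangle}+\tau_E\sqrt{dL/p}.
$$

**Theorem 1** (Arbitrary noise). *Suppose Assumptions 1–3 hold and $2^{-K}\epsilon_0\lambda\ge C_0\nu$. Then the output of Algorithm 1 is $2^{-K}\epsilon_0$-accurate w.h.p. In particular, if $0<C_0\nu\le\epsilon_0\lambda$, the largest such $K$ gives, for every $r$,*

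$$
\|\hat a_r-a_r\|,\ \|\hat b_r-b_r\|,\ \|\hat c_r-c_r\|,\ \frac{|\hat\lambda_r-\lambda_r|}{\lambda_r}\le\frac{2C_0\nu}{\lambda_r},\qquad\|\hat{\mathcal T}-\mathcal T^*\|_F\le CC_0\sqrt R\,\nu .
$$

Without noise, any accuracy is reached at the same $p$. Theorem 1 does not use the covariates. Their role is to supply the initialization and to sharpen the shared components.

**Remark 1** (Sub-Gaussian noise). For independent, centered, sub-Gaussian entries with variance proxy $\tau_T^2$, Lemma 6(iv) gives $\nu\le C\tau_T\sqrt{dL/p}$ w.h.p. Choosing $K$ from this bound gives component errors $C\sqrt{dL}/\Lambda$. This is the rate that Ibriga and Sun state for the non-shared components at a much larger $p$. For general noise, $d\tau_E^2\le\|\mathcal E_T\|_{\langle d\rangle}^2$, so our bound is at worst a factor $O(\sqrt L)$ above theirs.

**Assumption 4** (Covariates and noise). We have $d_v\le n_v\le n$, $d_v\le d$ and $\sigma\le\sigma_r\le\kappa\sigma$. The $v_r$ are $d_v$-sparse, and the $R$ singular values of $\mathbf V$ lie in $[1/2,2]$. The entries of $\mathcal E_M$ are i.i.d. $N(0,\tau_M^2)$. The entries of $\mathcal E_T$ are as in Remark 1 and need not be identically distributed.

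**Theorem 2** (Shared components). *Suppose Assumptions 1–4 hold, $\mathcal E_T$ has i.i.d. $N(0,\tau_T^2)$ entries, and $\Lambda\ge C_0R\sqrt{dL}$. Let the initial estimates be independent of the data, or come from Algorithm 2 under the hypotheses of Theorem 3. With $K$ as in Remark 1, w.h.p.*

$$
\max_r\|\check a_r-a_r\|\le C\sqrt L\left(\sqrt{\frac d{\Lambda^2+S^2}}+\frac{\sqrt{R-1}}\Lambda\right).
$$

### 4.2 Recovery without a Warm Start

**Theorem 3** (Global recovery). *Suppose Assumptions 1 and 4 hold and $S^2\ge C_0R^2L\sqrt{kk_v}$. Suppose also that one of the following holds.*

*(a) Weak covariates:*

$$
p\ge\frac{C_0R^2L^2}{d^2}\Big(1+\frac{dL}{S^2}\Big),\qquad\Lambda^2\ge C_0RL^2n\Big(1+\frac{nL}{S^2}\Big).
$$

*(b) Strong covariates:*

$$
S^2\ge C_0R^2Ld,\qquad p\ge\frac{C_0R^2L^2}{d^2},\qquad\Lambda^2\ge C_0RL^2\min\{n,\ R^3Ld^2,\ R^3Lpd^3\}.
$$

*Then w.h.p. Algorithm 2 returns $\epsilon_0$-accurate estimates, up to signs and order. Following it by Algorithm 1 gives, w.h.p., component errors at most $C\sqrt{dL}/\Lambda$ and*

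$$
\|\hat{\mathcal T}-\mathcal T^*\|_F\le C\tau_T\sqrt{RdL/p}.
$$

*For fixed $\mu$ and $\kappa$, the running time is polynomial in $n$ and $K$.*

The final error does not depend on the covariate noise. In (b), the third option in the minimum reads $\lambda^2/d^3\ge C_0R^4L^3\tau_T^2$. So when typical nonzero entries dominate the noise, $p\ge C_0R^2L^2/d^2$ is the only sampling requirement.

### 4.3 Lower Bounds

Let $\mathrm{dist}(\hat{\mathbf A},\mathbf A)$ be $\max_r\|\hat a_r-a_r\|$, minimized over signs and order.

**Theorem 4** (Statistical limits). *Let $d\ge C_0R^2\log(2R)$ and $d_v\ge R$. Consider all parameters satisfying Assumptions 1 and 4 with $\mu=4$ and $\kappa=1$. For every estimator and each claim below, some parameter makes the claim hold with probability at least $1/4$. In (i) and (ii), the tensor noise is i.i.d. $N(0,\tau_T^2)$ and $\Lambda^2\ge d\log(en/d)$.*

*(i)* $\mathrm{dist}(\hat{\mathbf B},\mathbf B)\ge C^{-1}\sqrt{d\log(en/d)}/\Lambda$.

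*(ii)* $\mathrm{dist}(\hat{\mathbf A},\mathbf A)\ge C^{-1}\big(\sqrt{d\log(en/d)/(\Lambda^2+S^2)}+\sqrt{R-1}/\Lambda\big)$.

*(iii) If $p\le R/(C_0d^2\log(2R))$, then $\mathrm{dist}(\hat{\mathbf B},\mathbf B)\ge1/4$, even when both noises vanish.*

Thus Assumption 2 and both error rates are optimal up to logarithms. The non-shared rate is optimal up to a constant when $d\le n^{0.99}$. A factor $R$ remains between (iii) and the reveal probability in Theorem 3(b).

**Remark 2.** Theorem 2 of Ibriga and Sun, as stated, promises more than this when $\sigma/\lambda$ is very large, and it cannot hold there. First, it allows $R=1$, $d=n$ and $p\approx n^{-5/2}$, where most coordinates of $b_1$ never enter the data. Second, its bound for $a_r$ tends to zero as $\sigma\to\infty$, which contradicts (ii) for $R\ge2$. The alternatives proving (ii) are orthogonal and close to a single point, so a warm start does not remove this obstruction.

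We next consider computational limits. Let $R=1$, $\tau_T=\tau_M=1$ and $2\Lambda^2\le pd^3$. Draw the components independently as follows.

- The vectors $b,c,v$ are uniform normalized sign vectors with exactly $d,d,d_v$ nonzero entries.
- The entries of $a$ are i.i.d. Each equals $\sqrt{2/d}$ or $-\sqrt{2/d}$ with probability $d/(4n)$ apiece, and is zero otherwise.

Let $M$ be $Sav^\top$ plus standard Gaussian noise, and let the $\mathcal T_{ijl}\in\{\pm1\}$ be independent with means $\lambda a_ib_jc_l$. After normalizing $a$, this is an instance of our model with probability tending to one as $d\to\infty$. Call its law $\mathbb P$. Let $\mathbb Q_1$ be the law with $\lambda=0$, and $\mathbb Q_0$ the law with $\lambda=S=0$.

Define $\mathrm{Adv}_j=\sup_f\mathbb E_{\mathbb P}f/(\mathbb E_{\mathbb Q_j}f^2)^{1/2}$. For $j=1$, $f$ has degree at most $D$ in the revealed entries, with coefficients depending arbitrarily on $(\Omega,M)$. For $j=0$, it has degree at most $D$ jointly in the revealed entries and $M$, with coefficients depending arbitrarily on $\Omega$. If $\mathrm{Adv}_j\to1$, the signal shifts the mean of every such $f$ by $o(1)$ null standard deviations.

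**Theorem 5** (Low-degree limits). *As $n\to\infty$:*

*(i) If $D^2\Lambda^2=o(k)$, then $\mathrm{Adv}_1\to1$, for any $S$.*

*(ii) If $S^2\le d$ and $D^2\Lambda^2=o(\min\{k^{3/2},kn/S^2\})$, then $\mathrm{Adv}_1\to1$.*

*(iii) If $D^2S^2=o(\sqrt{kk_v})$ and $D^2\Lambda^2=o(k^{3/2})$, then $\mathrm{Adv}_0\to1$.*

This theorem concerns polynomial tests. It is evidence, not proof, of hardness for general algorithms. Table 1 combines it with Theorem 3.

**Table 1.** Required tensor signal for fixed rank and $2\Lambda^2\le pd^3$, up to logarithms.

| Covariate strength | Threshold for $\Lambda^2$ | Algorithm | Lower bound |
|---|---|---|---|
| $S^2\gg\max(d,\sqrt{kk_v})$ | $k$ | Theorem 3(b) | Theorem 5(i) |
| $\sqrt{kk_v}\ll S^2\le d$ | $n^2/S^2$ | Theorem 3(a) | Theorem 5(ii) |
| $S^2\ll\sqrt{kk_v}$ | at least $k^{3/2}$, as for $S=0$ | not treated here | Theorem 5(iii) |

In this range, the conditions on $p$ in Theorem 3 follow from those on $\Lambda$. The middle row forces $k=n$. When $S^2=o(n)$ in that row, (S5) below shows that $M$ alone gives only vanishing correlation with $a$. The covariates nevertheless lower the threshold from $n^{3/2}$ to $n^2/S^2$.

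# Supplementary Material

Section S.1 proves the theorems, Section S.2 proves the main lemmas, and Section S.3 lists standard facts.

## S.1 Proofs of the Main Theorems

### S.1.1 Proof of Theorem 1

**Lemma 1.** *Fix $\mathcal T,\hat{\mathcal T},\mathcal W$ and draw a batch of rate $q$. With probability at least $1-n^{-12}$,*

$$
|\mathrm{Est}(\mathcal W)-\langle\mathcal T,\mathcal W\rangle|\le C\sqrt{L/q}\,\|(\mathcal T-\hat{\mathcal T})\circ\mathcal W\|_F .
$$

**Lemma 2.** *Let $a$ be a $d$-sparse unit vector, $t>0$, and $\|x-ta\|_{(d)}\le\xi$. Then $\|\mathrm{Truncate}(x,d)-ta\|\le3\xi$. If also $\|a\|_\infty\le\mu/\sqrt d$ and $\xi\le t/12$, then $(\hat t,\hat a)=\mathrm{Clean}(x)$ satisfies $|\hat t-t|\le3\xi$, $t\|\hat a-a\|\le12\xi$ and $\|\hat a\|_\infty\le2\mu/\sqrt d$.*

**Lemma 3.** *Under Assumption 1, consider a round at level $\epsilon\le\max(\delta/\kappa,\delta/R)$ with $\epsilon$-accurate estimates.*

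*(i) Each test vector is a combination of the current estimates in its mode, with coefficients of $\ell_1$ norm at most $2$.*

*(ii) $\|\mathcal T^*(I,\bar b_r,\bar c_r)-\lambda_ra_r\|\le15\delta\epsilon\lambda$. If $\epsilon\le\delta/R$, this norm is also at most $11\delta\eta_r+4\|\eta\|^2/\lambda$.*

*(iii) $\|\hat{\mathcal T}-\mathcal T^*\|_F\le C\|\eta\|$.*

*For $\epsilon\le\delta/R$, parts (i) and (ii) use only the direction errors and the bound $\delta/R$ on the inner products.*

Condition on $\mathcal E_T$. Since $p\le1$, Assumption 2 forces $n$ to be large.

**Step 1: one round with a new batch.** By Lemma 3(i), $\bar b_r=\sum_sw_s\hat b_s$ with $\|w\|_1\le2$. Hence $\|\bar b_r\|_\infty\le C/\sqrt d$ and

$$
\bar b_{rj}^2\le\frac Cd\sum_s|w_s|\,1\{\hat b_{sj}\ne0\}. \tag{S1}
$$

The same holds for $\bar c_r$. Therefore $\|\mathcal E_T(I,\bar b_r,\bar c_r)\|_{(d)}\le4\|\mathcal E_T\|_{\langle d\rangle}$. Moreover, for $\mathcal W_i=e_i\otimes\bar b_r\otimes\bar c_r$ and any $|J|\le d$,

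$$
\sum_{i\in J}\|\mathcal E_T\circ\mathcal W_i\|_F^2\le Cd\tau_E^2,\qquad\sum_i\|(\mathcal T^*-\hat{\mathcal T})\circ\mathcal W_i\|_F^2\le\frac{C\|\eta\|^2}{d^2}.
$$

Apply Lemma 1 to each coordinate, and use Lemma 3(ii) and $\|\eta\|\le\sqrt R\,\epsilon\lambda$. This gives

$$
\|x-\lambda_ra_r\|_{(d)}\le15\delta\epsilon\lambda+C\sqrt{p/q}\;\nu+C\sqrt{\frac{RL}{qd^2}}\;\epsilon\lambda. \tag{S2}
$$

The other modes are symmetric. The algorithm takes at most $Cn^3$ medians, so all these bounds hold together w.h.p.

**Step 2: the procedure Halve.** Run $\mathrm{Halve}(\epsilon,K')$ on $\epsilon$-accurate estimates, where $\epsilon\le\epsilon_0$, $K'\le2K_0$ and $2^{-K'}\epsilon\lambda\ge C_0\nu$. Round $t$ has level $\epsilon'=2^{1-t}\epsilon$. Its rate satisfies

$$
q_t\ge\frac p{CL},\qquad\sqrt{p/q_t}\;\nu\le C2^{K'-t}\nu\le\frac{C\epsilon'\lambda}{C_0}.
$$

So (S2) is at most $(15\delta+CC_0^{-1/2})\epsilon'\lambda\le\epsilon'\lambda/24$. By Lemma 2, the new estimates are $\epsilon'/2$-accurate. By induction, the output is $2^{-K'}\epsilon$-accurate. This settles the case $K\le2K_0$.

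**Step 3: reusing one mask.** Let $K>2K_0$. Let $\Omega'$ be the reused mask, and put $q=p/10$ and $\mathcal D=q^{-1}P_{\Omega'}-\mathrm{Id}$.

Let $\Phi$ send a tensor to its $3R$ contractions against pairs of current dual vectors, stacked in $\mathbb R^{3nR}$. Let $\Phi_*$ be the same map with the true duals. Define

$$
\Psi(x,y,z)=\sum_r\big(x_r\otimes b_r\otimes c_r+a_r\otimes y_r\otimes c_r+a_r\otimes b_r\otimes z_r\big).
$$

The Gram matrices of the factors are close to the identity, so $\|\Phi_*\|,\|\Psi\|\le C$. For each tensor index $\omega$, the vectors $\phi_\omega=\Phi_*e_\omega$ and $\psi_\omega=\Psi^\top e_\omega$ have squared norms at most $CR/d^2$. We have

$$
\Phi_*\mathcal D\Psi=\sum_\omega\big(q^{-1}1\{\omega\in\Omega'\}-1\big)\phi_\omega\psi_\omega^\top.
$$

Both the norms of the summands and the variance parameter are at most $CR/(qd^2)$. Lemma 6(i) gives $\|\Phi_*\mathcal D\Psi\|\le CC_0^{-1/2}$ w.h.p. The rest of this step is deterministic.

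Suppose $\|\eta\|\le n^{-4}\lambda$. Then $\tilde{\mathbf A}=\hat{\mathbf A}$. Expanding each rank-one term gives $\hat{\mathcal T}-\mathcal T^*=\Psi u+\mathcal R$, with $\|u\|\le C\|\eta\|$ and $\|\mathcal R\|_F\le C\|\eta\|^2/\lambda$. The map $X\mapsto X^\sharp$ is Lipschitz in Frobenius norm near the true factors, so $\|\Phi-\Phi_*\|\le C\|\eta\|/\lambda$.

The stacked update before cleaning is

$$
\Phi\mathcal T^*+\Phi\mathcal D(\mathcal T^*-\hat{\mathcal T})+q^{-1}\Phi P_{\Omega'}\mathcal E_T .
$$

Now use $\|\mathcal D\|\le q^{-1}\le n^2$, $\|\mathcal E_T\|_F\le n^{3/2}\nu$, Lemma 3(ii) and Lemma 2. The new error vector satisfies

$$
\|\eta^+\|\le\big(132\sqrt3\,\delta+CC_0^{-1/2}+Cn^{-2}\big)\|\eta\|+Cn^{7/2}\nu\le\tfrac12\|\eta\|+Cn^{7/2}\nu .
$$

Put $\epsilon_*=2^{-K}\epsilon_0\le n^{-16}$. The first stage ends with $\|\eta\|\le\sqrt R\,n^{-8}\epsilon_0\lambda$, and $2Cn^{7/2}\nu\le n^{7/2}\epsilon_*\lambda$. Hence the condition $\|\eta\|\le n^{-4}\lambda$ persists. After $K$ rounds,

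$$
\|\eta\|\le(1+n^{7/2})\epsilon_*\lambda\le2^{K_0}\epsilon_*\lambda .
$$

Step 2 applies to the last stage and gives $\epsilon_*$-accuracy. The tensor bound follows from Lemma 3(iii). $\square$

### S.1.2 Proof of Theorem 2

If $S\le\Lambda$, Remark 1 gives the claim, so let $S>\Lambda$. Condition on the output of Algorithm 1. It is independent of $M_4$, $M_5$ and the second tensor clone. W.h.p. it is $\epsilon$-accurate with $\epsilon=C\sqrt{dL}/\Lambda$, and $R\epsilon\le C/C_0$ is as small as we wish.

**Step 1: the core tensor.** Put $\alpha_r=\hat{\mathbf A}^{\sharp\top}a_r$, and define $\beta_r,\gamma_r$ likewise. Each lies within $2\epsilon$ of $e_r$. Let $\mathcal G=\sum_r\lambda_r\alpha_r\otimes\beta_r\otimes\gamma_r$. Then $\mathcal G_{rst}=\langle\mathcal T^*,\mathcal W\rangle$ for $\mathcal W=\hat a_r^\sharp\otimes\hat b_s^\sharp\otimes\hat c_t^\sharp$.

Let $\mathcal E'$ be the noise of the second clone. By independence, $|\langle\mathcal E',\mathcal W\rangle|\le C\tau_T\sqrt L$ w.h.p. By (S1) and Lemma 6(iv), $\|\mathcal E'\circ\mathcal W\|_F\le C\tau_T$. Also,

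$$
\|(\mathcal T^*-\hat{\mathcal T})\circ\mathcal W\|_F\le Cd^{-3/2}\tau_T\sqrt{RdL/p}\le C\tau_T .
$$

Lemma 1 now shows that every entry of $\hat{\mathcal G}-\mathcal G$ is at most $C\tau_T\sqrt{L/p}$ in magnitude.

**Step 2: decomposing the core.** The normalized components of $\mathcal G$ have weights in $[\lambda/2,2\kappa\lambda]$ and inner products at most $8\epsilon\le\delta/R$. Let $E$ be the largest weighted direction error of the iterates. Initially $E\le C\epsilon\lambda$.

While $E\le\delta\lambda/(2R)$, each iterate has $\ell_1$ norm at most $1+\sqrt R(4\epsilon+\delta/R)\le2$. By Lemma 3(i), each dual has $\ell_1$ norm at most $4$. Normalization at most doubles an error, so Lemma 3(ii) gives

$$
E^+\le30\delta E+C\tau_T\sqrt{RL/p}.
$$

Since $R\le d$, the last term is at most $C\epsilon\lambda$, and the condition on $E$ persists. After $\lceil\log_2d\rceil$ iterations,

$$
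\rho:=\max_r\Big\|\hat\alpha_r-\frac{\alpha_r}{\|\alpha_r\|}\Big\|\le\frac{C\sqrt{(R-1)L}}\Lambda .
$$

We may write $R-1$ here because, for $R=1$, both vectors equal the scalar $1$.

**Step 3: using the matrix.** We have $\|\mathbf A^\top\hat a_r^\sharp-e_r\|\le2\sqrt R\,\epsilon$. The entries of the noise in $M_4^\top\hat a_r^\sharp$ are at most $C\sqrt L$ w.h.p. By Lemma 2,

$$
\|\hat v_r-v_r\|\le C\big(\sqrt R\,\epsilon+\sqrt{dL}/S\big)\le C\sqrt R\,\epsilon .
$$

Thus $[\hat v_1,\dots,\hat v_R]$ is within $CR\epsilon$ of $\mathbf V$. Given $M_4$, the mean of $Y$ is therefore $\mathbf AQ$ for a matrix $Q$ with $\|Q^{-1}\|\le C/S$.

The output is unchanged if $Y$ is replaced by $YQ^{-1}=\mathbf A+\Delta$. The rows of $\Delta$ are i.i.d. centered Gaussian with covariance at most $CS^{-2}I$. Lemma 6(iii), with a union bound over sets of $d$ rows, gives w.h.p.

$$
\sup_{\|z\|=1}\|\Delta z\|_{(d)}+\|\hat{\mathbf A}^{\sharp\top}\Delta\|\le\xi:=C\sqrt{dL}/S .
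$$

The matrix $\hat{\mathbf A}^{\sharp\top}(\mathbf A+\Delta)$ is within $1/2$ of the identity, and it maps $e_r$ to within $\xi$ of $\alpha_r$. Hence

$$
z=\|\alpha_r\|\,\big(\hat{\mathbf A}^{\sharp\top}(\mathbf A+\Delta)\big)^{-1}\hat\alpha_r
$$

satisfies $\|z-e_r\|\le C(\xi+\rho)$. It follows that $\|(\mathbf A+\Delta)z-a_r\|_{(d)}\le C(\xi+\rho)$. Positive scaling does not affect $\check a_r$, so Lemma 2 completes the proof. $\square$

### S.1.3 Proof of Theorem 3

In case (a), put $h^2=R(1/d+L/S^2)$ and $F^2=R(1+nL/S^2)$. In case (b), put $h^2=R/d$ and $F^2=R$. In both cases the hypothesis on $p$ reads $p\ge C_0RL^2h^2/d$. Let $H_i$ be row $i$ of $H$.

**Lemma 4.** *W.h.p., the singular values of $\mathbf A^\top H$ lie in $[C^{-1},C]$, $\max_i\|H_i\|\le Ch$, and $\|H\|_F\le CF$.*

**Lemma 5.** *Let $\mathcal X^*_{sjl}=\sum_iH_{is}\mathcal T^*_{ijl}$ and $\mathcal Z=\mathcal X-\mathcal X^*$. W.h.p., $\max(\|\mathcal Z_{(2)}\|,\|\mathcal Z_{(3)}\|)\le C\lambda/\sqrt{C_0L}$.*

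Condition on these events. We choose $\theta$ first, then $C_2$, then $C_0$. The Gaussian series $\mathcal Z(g,I,I)$ has variance parameter $\max(\|\mathcal Z_{(2)}\|,\|\mathcal Z_{(3)}\|)^2$. By Lemma 6(ii), w.h.p. $\|\mathcal Z(g,I,I)\|\le\lambda$ in every trial. Moreover,

$$
\mathcal X^*(g,I,I)=\mathbf B\,\mathrm{diag}(Pg)\,\mathbf C^\top,\qquad P=\mathrm{diag}(\lambda_r)\,\mathbf A^\top H,
$$

and the singular values of $P$ lie in $[\lambda/C,C\lambda]$.

**Step 1: every accepted pair is accurate.** Let $g$ be accepted, put $s_1=s_1(X_g)$, and let $r$ maximize $|(Pg)_r|$. Weyl's inequality gives $s_2(\mathcal X^*(g,I,I))\le\theta s_1$. Since $\mathbf B$ and $\mathbf C$ are nearly orthonormal, all other entries of $Pg$ are at most $2\theta s_1$ in magnitude. Thus

$$
\|X_g-(Pg)_rb_rc_r^\top\|\le5\theta s_1 .
$$

The top singular vectors of $X_g$ are therefore within $C\theta$ of $\pm b_r$ and $\pm c_r$.

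**Step 2: every component is found.** Take $u=C\lambda\sqrt{\log(2R)}\ge\lambda$ so that $\mathcal K=\{g:\|Pg\|_\infty\le u\}$ has Gaussian measure at least $1/2$. Let $g_r=(10u/\theta)P^{-1}e_r$. Since $\mathcal K$ is symmetric,

$$
\Pr(g\in g_r+\mathcal K)=e^{-\|g_r\|^2/2}\,\mathbb E\big[\cosh\langle g,g_r\rangle\,1_{\mathcal K}(g)\big]\ge(2R)^{-C/\theta^2}.
$$

For such a trial, $\|X_g-(10u/\theta)b_rc_r^\top\|\le3u$. So $s_1(X_g)\ge7u/\theta$ and $s_2(X_g)+\lambda\le4u$, and the trial is accepted with index $r$. For large $C_2$, this happens for every $r$ w.h.p. By Step 1 and incoherence, the maximal family contains exactly one pair for each $r$.

**Step 3: the first mode.** Relabel and change signs so that $\hat b_r,\hat c_r$ are within $C\theta$ of $b_r,c_r$. The argument for (S2), with (S6) below and $\|\mathcal T^*\|_F\le C\sqrt R\,\lambda$, gives

$$
\|x-\lambda_ra_r\|_{(d)}\le2\kappa R\zeta^2\lambda+C\theta^2\lambda+C\nu+C\lambda\sqrt{RL/(pd^2)} .
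$$

The first term is at most $2\delta\epsilon_0\lambda$. Both cases imply $\Lambda^2\ge C_0dL$. For small $\theta$ and large $C_0$, the sum is therefore at most $\epsilon_0\lambda/12$, and Lemma 2 gives $\epsilon_0$-accuracy. Algorithm 1 uses new masks, so Theorem 1 and Remark 1 apply. $\square$

### S.1.4 Proof of Theorem 4

Let $d'\in(d/4,d/2]$ be a power of two. Let $U=[u_1,\dots,u_R]$ consist of $R$ columns of a normalized $d'\times d'$ Hadamard matrix, padded with zeros. Start from $\mathbf A=\mathbf B=\mathbf C=U$ and $\mathbf V=[e_1,\dots,e_R]$, with all weights equal to $\lambda$ and $\sigma$. If $d_v=d$, one may take $\mathbf V=U$ instead.

With Gaussian noise, the Kullback–Leibler divergence between two parameters is

$$
\frac{p\|\mathcal T^*-\mathcal T^{*\prime}\|_F^2}{2\tau_T^2}+\frac{\|M^*-M^{*\prime}\|_F^2}{2\tau_M^2}.
$$

In the first two constructions, every column stays within $1/10$ of its starting value. Hence $\mathrm{dist}$ between alternatives is attained without permuting or changing signs.

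**Sparse perturbations.** By Lemma 6(vi), there is a set of $\exp(d\log(en/d)/C)$ unit vectors $z$ with pairwise distances at least $1/2$. Each has $\lfloor d/8\rfloor$ equal nonzero entries, all outside $[d']$. Replace $b_1$ by $\sqrt{1-\phi^2}\,u_1+\phi z$, where $\phi\le1/20$.

These parameters are admissible and $\phi/2$-separated, with divergences at most $2\Lambda^2\phi^2$. Lemma 6(v) with $\phi=C^{-1}\sqrt{d\log(en/d)}/\Lambda$ proves (i). Perturbing $a_1$ instead replaces $\Lambda^2$ by $\Lambda^2+S^2$ and gives the first term in (ii).

**Rotations.** Let $R\ge2$ and $\phi=\sqrt{R-1}/(C\Lambda)$. Since $\Lambda\ge R$, we have $\phi\le1/(20\sqrt R)$. For $w\perp e_1$ with $\|w\|\le\phi$, put $O_w=\exp(we_1^\top-e_1w^\top)$. Replace $(\mathbf A,\mathbf V)$ by $(UO_w,\mathbf VO_w)$, which leaves $M^*$ unchanged.

The entries of $UO_w$ are at most $2(1+\sqrt R\phi)/\sqrt d\le4/\sqrt d$ in magnitude, so the parameter is admissible. Since $\|O_w-I\|_F\le\sqrt2\phi$, the divergences are at most $4\Lambda^2\phi^2$. Also, $\|O_we_1-O_{w'}e_1\|\ge\|w-w'\|/2$. By comparing volumes, the ball of allowed $w$ contains $4^{R-1}$ points that are $\phi/4$-separated.

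Lemma 6(v) gives the second term in (ii). Using whichever construction gives the larger bound proves (ii).

**Counting.** Keep $\mathbf A=\mathbf C=U$, and draw the first $d'$ rows of $\mathbf B$ uniformly from $\{\pm d'^{-1/2}\}^{d'\times R}$. By Hoeffding's inequality and the bound on $d$, this is admissible with probability at least $0.9$.

With probability at least $0.9$, at most $10pd'^3$ entries of $[d']^3$ are revealed. Each takes at most $R+1$ values. Given such an $\Omega$ and its internal randomness, an estimator therefore has at most $(R+1)^{10pd'^3}$ possible outputs.

Two normalized sign vectors within distance $1/2$ differ in at most $d'/16$ places. So each output is within $\mathrm{dist}$ $1/4$ of at most $2^RR!\,2^{d'R/2}$ choices of $\mathbf B$. For large $C_0$, the success probability is at most

$$
0.1+(R+1)^{10pd'^3}\,2^RR!\,2^{-d'R/2}\le0.2 .
$$

Some admissible $\mathbf B$ thus has success probability at most $2/9$. This proves (iii). $\square$

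### S.1.5 Proof of Theorem 5

For $\mathrm{Adv}_1$, allow the coefficients to depend on $v$ as well. The law of $(\Omega,M,v)$ is the same under $\mathbb P$ and $\mathbb Q_1$. Given it, the monomials $\prod_{\omega\in J}\mathcal T_\omega$ with $J\subset\Omega$ are orthonormal under $\mathbb Q_1$. By Cauchy–Schwarz,

$$
\mathrm{Adv}_1^2\le\sum_{|J|\le D}p^{|J|}\,\mathbb E\Big(\mathbb E\Big[\prod_{\omega\in J}\mathcal T^*_\omega\,\Big|\,M,v\Big]\Big)^2\le\sum_{\ell\le D}\frac{\mathbb E\,\Xi^\ell}{\ell!}, \tag{S3}
$$

where $\Xi=\Lambda^2\langle a,a'\rangle\langle b,b'\rangle\langle c,c'\rangle$. Primes denote a conditionally independent copy given $(M,v)$. The last inequality adds the nonnegative terms with repeated indices.

For $\mathrm{Adv}_0$, multiply these monomials by normalized Hermite polynomials in the entries of $M$. These satisfy $\mathbb E\,h_j(m+Z)=m^j/\sqrt{j!}$. The same calculation gives the right side of (S3), now with fully independent copies and

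$$
\Xi=\langle a,a'\rangle\big(S^2\langle v,v'\rangle+\Lambda^2\langle b,b'\rangle\langle c,c'\rangle\big).
$$

If $\|\Xi\|_{L^\ell}\le\gamma\ell^3$ for all $\ell\ge1$, then $0\le\mathrm{Adv}_j^2-1\le\sum_{\ell=1}^D(e\gamma D^2)^\ell$. It suffices to obtain $\gamma D^2\to0$.

The variable $d\langle b,b'\rangle$ is a sum of $W$ independent signs, where $W$ is hypergeometric with mean $d^2/n$. Its moments are at most those of the corresponding binomial (Hoeffding, 1963, Theorem 4), so $\|W\|_{L^\ell}\le C(d^2/n+\ell)$. Khintchine's inequality gives

$$
\|\langle b,b'\rangle\|_{L^\ell},\ \|\langle c,c'\rangle\|_{L^\ell}\le\frac{C\ell}{\sqrt k},\qquad\|\langle v,v'\rangle\|_{L^\ell}\le\frac{C\ell}{\sqrt{k_v}}, \tag{S4}
$$

where the last bound is for independent $v,v'$.

Given $v$, the statistic $y=Mv=Sa+z$, with $z\sim N(0,I)$, is sufficient for $a$. Hence the products $a_ia_i'$ are i.i.d., and they are bounded by $2/d$. Bernstein's inequality gives

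$$
\|\langle a,a'\rangle\|_{L^\ell}\le n\,\mathbb E[a_1a_1']+C\sqrt{\ell n\,\mathbb E[a_1^2a_1'^2]}+C\ell/d .
$$

In all cases $\mathbb E[a_1a_1']\le1/n$ and $\mathbb E[a_1^2a_1'^2]\le2/(dn)$, so the right side is at most $C\ell$. The overlaps in different modes are independent. Thus we may take $\gamma=C\Lambda^2/k$, which proves (i).

Now let $S^2\le d$, and put $\beta^2=2S^2/d\le2$ and $\pi_0=d/(2n)$. The density of $y_1$ relative to $N(0,1)$ is

$$
f(y)=1-\pi_0+\pi_0e^{-\beta^2/2}\cosh(\beta y)\ge\tfrac12 .
$$

By Bayes' rule,

$$
\mathbb E[a_1\mid y]=\sqrt{\frac2d}\,\frac{\pi_0e^{-\beta^2/2}\sinh(\beta y_1)}{f(y_1)},\qquad\mathbb E[a_1^2\mid y]=\frac2d\,\frac{\pi_0e^{-\beta^2/2}\cosh(\beta y_1)}{f(y_1)}.
$$

Squaring and integrating gives

$$
\mathbb E[a_1a_1']\le\frac{4\pi_0^2}d\sinh(\beta^2)\le\frac{CS^2}{n^2},\qquad\mathbb E[a_1^2a_1'^2]\le\frac{8\pi_0^2}{d^2}\cosh(\beta^2)\le\frac C{n^2}.
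$$

Therefore

$$
\|\langle a,a'\rangle\|_{L^\ell}\le C\ell\,\big(S^2/n+k^{-1/2}\big). \tag{S5}
$$

So we may take $\gamma=C\Lambda^2(S^2/n+k^{-1/2})/k$, which proves (ii).

Independent copies satisfy (S5) with $S=0$. With (S4), this gives $\gamma=C(S^2/\sqrt{kk_v}+\Lambda^2/k^{3/2})$ for $\mathrm{Adv}_0$, which proves (iii). $\square$

## S.2 Proofs of Lemmas 1–5

### S.2.1 Proof of Lemma 1

Each of the $N$ terms in the median has mean $\langle\mathcal T-\hat{\mathcal T},\mathcal W\rangle$ and variance at most $(N/q)\|(\mathcal T-\hat{\mathcal T})\circ\mathcal W\|_F^2$. It deviates by more than two standard deviations with probability at most $1/4$. By Hoeffding's inequality, at least half of the terms do so with probability at most $e^{-N/8}\le n^{-12}$. $\square$

### S.2.2 Proof of Lemma 2

Let $J$ be the retained set, and let $J_*\supset\mathrm{supp}(a)$ have size $d$. Then $\|x_{J_*\setminus J}\|\le\|x_{J\setminus J_*}\|\le\xi$. So the truncation error is at most $\xi$ on $J$ and at most $2\xi$ off $J$.

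After normalization the error is at most $6\xi/t\le1/2$. Clipping projects onto a convex set containing $a$, so it does not increase the error, and the result has norm at least $1/2$. The last normalization at most doubles both the error and the entries. $\square$

### S.2.3 Proof of Lemma 3

Suppose $\delta/R<\epsilon\le\delta/\kappa$. Part (i) is trivial. By Cauchy–Schwarz and $\|\mathbf B\|,\|\mathbf C\|\le2$,

$$
\sum_{s\ne r}\lambda_s|\langle\hat b_r,b_s\rangle\langle\hat c_r,c_s\rangle|\le\kappa\lambda\big(\sqrt R\,\zeta+2\epsilon\big)^2\le\kappa\lambda\,(2R\zeta^2+8\epsilon^2). \tag{S6}
$$

This is at most $10\delta\epsilon\lambda$. Since $\langle\hat b_r,b_r\rangle=1-\|\hat b_r-b_r\|^2/2$, the term $s=r$ contributes an error of at most $\eta_r^2/\lambda_r\le\delta\epsilon\lambda$. This proves (ii) in this case.

Suppose $\epsilon\le\delta/R$. The off-diagonal entries of $\hat{\mathbf B}^\top\hat{\mathbf B}$ are at most $3\delta/R$ in magnitude. The Neumann series gives $\|(\hat{\mathbf B}^\top\hat{\mathbf B})^{-1}e_r-e_r\|_1\le4\delta$. This proves (i) and shows $\|\bar b_r-\hat b_r\|\le4\delta$. Duality gives

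$$
|\langle\bar b_r,b_s\rangle|=|\langle\bar b_r,b_s-\hat b_s\rangle|\le\frac{2\eta_s}{\lambda_s}\quad(s\ne r),\qquad|\langle\bar b_r,b_r\rangle-1|\le\frac{\eta_r^2}{2\lambda_r^2}+\frac{4\delta\eta_r}{\lambda_r}\le\frac{5\delta\eta_r}{\lambda_r}.
$$

The same bounds hold for $\bar c_r$. Summing over components bounds the norm in (ii) by $11\delta\eta_r+4\|\eta\|^2/\lambda\le15\delta\epsilon\lambda$.

For (iii), $\mathbf A$ is feasible in the problem defining $\tilde{\mathbf A}$, and $\hat\lambda_r/\lambda_r\in[1/2,2]$. Hence $\sum_r\lambda_r^2\|\tilde a_r-a_r\|^2\le C\|\eta\|^2$. Write

$$
\hat{\mathcal T}-\mathcal T^*=\sum_r\tilde a_r\otimes(\hat\lambda_r\hat b_r\otimes\hat c_r-\lambda_rb_r\otimes c_r)+\sum_r\lambda_r(\tilde a_r-a_r)\otimes b_r\otimes c_r .
$$

Apply the inequality $\|\sum_rx_r\otimes Y_r\|_F\le\|X\|(\sum_r\|Y_r\|_F^2)^{1/2}$, with $X=\tilde{\mathbf A}$ in the first sum and $X=\mathbf B$ in the second. $\square$

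### S.2.4 Proof of Lemma 4

**Screening.** Take $M^*$ on the scale of the clones, so its nonzero singular values lie in $[S/C,CS]$. Suppose rows are screened. By Gaussian and chi-square tail bounds, w.h.p. every zero row of $M^*$ is dropped.

Let $m$ be a dropped row of $M^*$. It has at most $Rd_v$ nonzero entries, each at most $C\sqrt L$ in magnitude. The norm test also gives $\|m\|^2-C\sqrt L\|m\|\le CL\sqrt{n_v}$. Together these yield $\|m\|^2\le CRL\sqrt{k_v}$. There are at most $Rd=R\sqrt k$ nonzero rows. The argument for columns is symmetric.

Whether or not screening occurs, the kept row set $J$ and column set $J'$ satisfy $|J|\le Rk$ and $|J'|\le Rk_v$. The zero-padded restriction $M_0$ of $M^*$ to $J\times J'$ satisfies

$$
\|M_0-M^*\|_F^2\le CR^2L\sqrt{kk_v}\le CS^2/C_0 .
$$

**The subspace.** Let $W$ be the noise of $M_2$ on $J\times J'$. It is standard Gaussian given $J$ and $J'$. Since $\mathrm{rank}(M_0)\le R$ and $k_v\le k$, Lemma 6(iii) gives

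$$
\|M_0^\top W\|\le CS\sqrt{RLk_v},\qquad\|W^\top W-|J|I_{J'}\|\le CRL\sqrt{kk_v}.
$$

Thus $(M_0+W)^\top(M_0+W)-|J|I_{J'}$ is within $CC_0^{-1/2}S^2$ of $M^{*\top}M^*$. By the Davis–Kahan theorem, the singular values of $\mathbf V^\top\hat{\mathbf V}$ lie in $[1/4,2]$.

**The matrix $H$.** Before thresholding, $H=\mathbf AQ+Z/S$. Here $Z$ is standard Gaussian, and $Q$ has singular values in $[C^{-1},C]$. The rows of $\mathbf AQ$ have norms at most $C\sqrt{R/d}$. W.h.p. all entries of $Z$ are at most $C_1\sqrt L$ in magnitude and $\|\mathbf A^\top Z\|\le C\sqrt{RL}$. This proves case (a).

In case (b), soft-thresholding gives $|H_{is}|\le|(\mathbf AQ)_{is}|$. Since $\mathbf AQ$ has at most $R^2d$ nonzero entries, $\|H-\mathbf AQ\|_F\le CR\sqrt{dL}/S\le CC_0^{-1/2}$. This proves case (b). $\square$

### S.2.5 Proof of Lemma 5

Condition on $H$, which is independent of $\Omega'$ and $\mathcal E_T$. Write $\chi_{ijl}=1\{(i,j,l)\in\Omega'\}$ and $G_{ijl}=e_j(H_i\otimes e_l)^\top$. Before thresholding, $\mathcal X=\mathcal X^{\rm sig}+\mathcal X^{\rm noise}$, where the two terms come from $\mathcal T^*$ and $\mathcal E_T$. We treat mode 2, since mode 3 is symmetric.

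**Sampling error.** We have

$$
(\mathcal X^{\rm sig}-\mathcal X^*)_{(2)}=\sum(\chi_{ijl}/q-1)\,\mathcal T^*_{ijl}\,G_{ijl}.
$$

The entries of $\mathcal T^*$ are at most $CR\lambda d^{-3/2}$ in magnitude, and each slice has squared Frobenius norm at most $CR\lambda^2/d$. One variance matrix is diagonal in $j$, and the other is block diagonal in $l$. Both therefore have norm at most $Ch^2R\lambda^2/(qd)$.

Put $y=RLh^2/(qd)\le10/(C_0L)$. Since $h\sqrt d\ge1$, Lemma 6(i) bounds the sum by $C\lambda(\sqrt y+y)\le C\lambda/\sqrt{C_0L}$.

**Noise without thresholding.** By Bernstein's inequality, w.h.p. the sum of $\chi_{ijl}\|H_i\|^2$ over any slice with $j$ or $l$ fixed is at most $C(qnF^2+Lh^2)\le CqnF^2$. Given the mask, Lemma 6(ii) yields

$$
\|\mathcal X^{\rm noise}_{(2)}\|\le C\tau_TF\sqrt{nL/q}.
$$

Whenever $\mathcal X$ is not thresholded, the hypotheses give $\Lambda^2\ge C_0L^2nF^2$, so this bound suffices.

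**Noise with thresholding.** In case (b), w.h.p. $\sum_i\chi_{ijl}\|H_i\|^2\le CR(q+L/d)$ for all $j,l$. Hence all entries of $\mathcal X^{\rm noise}$ are at most $t$ in magnitude, w.h.p. The thresholded tensor then differs from $\mathcal X^{\rm sig}$ by at most $2t$ in each entry, and only where $\mathcal X^{\rm sig}\ne0$.

Put $\varrho=\min(1,qd)$. For fixed $j$, count the indices $l$ for which some $\mathcal X^{\rm sig}_{sjl}$ is nonzero. There are at most $Rd$ of them. There are also at most as many as there are revealed nonzero entries of $\mathcal T^*$ in slice $j$, which is at most $CqRd^2$ w.h.p. So the count is at most $CRd\varrho$, and the same holds with $j$ and $l$ exchanged.

The spectral norm is at most the geometric mean of the largest absolute row sum and the largest absolute column sum. The unfolded difference therefore has norm at most

$$
Ct\sqrt R\cdot Rd\varrho\le C\tau_TLR^2d\sqrt{\varrho/q}.
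$$

In this case $\Lambda^2\ge C_0R^4L^3d^2\varrho$, so the bound is at most $C\lambda/\sqrt{C_0L}$. $\square$

## S.3 Auxiliary Lemmas

**Lemma 6.** *In (i) and (ii), the matrices are $m_1\times m_2$ and $u\ge\log(m_1+m_2)$. In (iii), $u\ge1$. Each of (i)–(iii) holds with probability at least $1-Ce^{-u}$.*

*(i) Let $X_i$ be independent centered matrices with $\|X_i\|\le b$. Let $v=\max(\|\sum\mathbb EX_iX_i^\top\|,\|\sum\mathbb EX_i^\top X_i\|)$. Then $\|\sum X_i\|\le C(\sqrt{vu}+bu)$.*

*(ii) Let $\xi_i$ be independent, centered and sub-Gaussian with variance proxy $\tau^2$. For fixed matrices $G_i$, let $v=\max(\|\sum G_iG_i^\top\|,\|\sum G_i^\top G_i\|)$. Then $\|\sum\xi_iG_i\|\le C\tau\sqrt{vu}$.*

*(iii) A standard Gaussian $m_1\times m_2$ matrix $W$ satisfies $\|W\|\le C\sqrt{m_1+m_2+u}$ and $\|W^\top W-m_1I\|\le C(\sqrt{m_1(m_2+u)}+m_2+u)$.*

*(iv) For noise as in Remark 1 and $d^2\ge L$, w.h.p. $\|\mathcal E_T\|_{\langle d\rangle}\le C\tau_T\sqrt{dL}$ and $\tau_E\le C\tau_T$.*

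*(v) Suppose $m\ge4$ parameters have pairwise distances at least $2\rho$ and pairwise Kullback–Leibler divergences at most $\frac14\log m$. Then, at one of them, any given estimator errs by at least $\rho$ with probability at least $1/4$.*

*(vi) For $1\le s\le m/4$, there are at least $\exp(s\log(m/s)/5)$ subsets of $[m]$ of size $s$ whose pairwise symmetric differences have size at least $s/2$.*

Parts (i) and (ii) are Theorems 1.6 and 1.5 of Tropp (2012). The proof of the latter uses only $\mathbb Ee^{t\xi}\le e^{t^2\tau^2/2}$, so it covers sub-Gaussian coefficients. Part (iii) follows from Theorems 4.4.5 and 4.6.1 of Vershynin (2018). Part (v) is Fano's inequality, and (vi) follows from Lemma 4.10 of Massart (2007).

For (iv), there are at most $n^{3d}$ triples of supports. A union bound over these and over $1/6$-nets of the three unit spheres gives the first claim. Bernstein's inequality for squared sub-Gaussian variables, with the same union bound over supports, gives $d^3\tau_E^2\le C\tau_T^2(d^3+dL)$. This proves the second claim. $\square$
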